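# An elementary proof of the mean square rate for two-kernel spatial regression with functional data

Claude

*Autonomous unpublished manuscript*

**Titre :** Une preuve élémentaire de la vitesse en moyenne quadratique pour la régression spatiale fonctionnelle à deux noyaux

**Abstract:** We give a short, self-contained proof of the mean square bound of Ternynck (2014) for the two-kernel regression estimator on a mixing functional random field. Block decomposition, coupling and Bernstein's inequality are replaced by Chebyshev's inequality on two distant groups of sites. When the noise field is independent of the regressor field, the local dependence assumption becomes unnecessary. When independence holds only site by site, we find exactly the local dependence exponents for which the bound is true.

**Résumé :** Nous donnons une preuve courte et autonome de la borne en moyenne quadratique de Ternynck (2014). L'inégalité de Tchebychev, appliquée à deux groupes de sites éloignés, remplace les blocs, le couplage et l'inégalité de Bernstein. Nous précisons aussi le rôle de l'hypothèse de dépendance locale.

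**Keywords:** kernel regression, mixing random field, functional data, Chebyshev's inequality

**AMS subject classifications:** 62G08, 62G20, 62M30

## 1. Introduction

A kernel regression estimator is a ratio of two random sums. To bound its mean square error, one has to show that the denominator is rarely small. For spatial data this is commonly done with the blocks of Tran (1990), which are coupled with independent copies so that an exponential inequality applies (see Carbon et al. (1997)). Ternynck (2014) followed this route for an estimator with one kernel on the curves and another on the sites. Multivariate versions were studied by Dabo-Niang et al. (2015, 2016), and the functional case was taken up again by Dabo-Niang et al. (2021). We have not had access to the proofs in these three later works.

For bounded responses there is a shorter classical route, which reduces the error of the ratio to the variances of its two terms (see Bosq (1998); Doukhan and Lang (2009)). It needs a variance bound of the same order as for independent data. In dimension one, Johannes and Subba Rao (2007) obtain such a bound under a relation between the mixing rate and the local dependence exponent. For nearest neighbors, Bouka (2026) assumes the required covariance decay directly. The theorem of Ternynck (2014) makes neither assumption.

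Our observation is that a crude variance bound is enough. The denominator has nonnegative terms, so it can be small only if it is small on each of two distant groups of sites. By the definition of mixing, these two events are almost independent. Chebyshev's bound is therefore squared, and the square is small enough. Amplifying Chebyshev's bound over several groups is the idea behind the median of means (Nemirovsky and Yudin (1983); see Lovas and Tukora (2026) for mixing sequences). Separated regions are also used for lower tails of counts by Beliaev et al. (2020). We have not seen the device applied to the present theorem.

Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, be a strictly stationary field with values in $\mathcal E\times\mathbb R$, where $(\mathcal E,d)$ is a separable semi-metric space. The model is
$$Y_{\mathbf i}=r(X_{\mathbf i})+\varepsilon_{\mathbf i},$$
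with a centered noise independent of the regressor. The field is observed on $\mathcal I_{\mathbf n}=\{1,\dots,n\}^N$, and $\hat{\mathbf n}=n^N$. Fix $x\in\mathcal E$ and a site $\mathbf i_0$. Given kernels $K_1,K_2$, a norm $\|\cdot\|$ and bandwidths $b_{\mathbf n},\rho_{\mathbf n}\to0$, put
$$w_{\mathbf i}=K_1\!\left(\frac{d(x,X_{\mathbf i})}{b_{\mathbf n}}\right)K_2\!\left(\frac{\|\mathbf i_0-\mathbf i\|}{n\rho_{\mathbf n}}\right),\qquad r_{\mathbf n}(x)=\frac{\sum_{\mathbf i\in\mathcal I_{\mathbf n}}w_{\mathbf i}Y_{\mathbf i}}{\sum_{\mathbf i\in\mathcal I_{\mathbf n}}w_{\mathbf i}}.$$
If the denominator vanishes, $r_{\mathbf n}(x)$ is the average of all the observed responses. We write
$$V=\{\mathbf i\in\mathcal I_{\mathbf n}:\|\mathbf i-\mathbf i_0\|\le n\rho_{\mathbf n}\},\qquad k=|V|,\qquad I_{\mathbf i}=\mathbf 1_{[d(x,X_{\mathbf i})\le b_{\mathbf n}]},\qquad\varphi=\mathbb E I_{\mathbf i}.$$
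From the standing lattice-counting assumption of Ternynck (2014), we keep only that, for some $C_N>0$,
$$k\sim C_N\,\hat{\mathbf n}\rho_{\mathbf n}^N.\tag{1}$$

**Remark 1.** The small ball probability $\varphi$ refers to the closed ball, which matches the support of $K_1$ below. The original paper writes open balls but identifies the two probabilities when it bounds the mean of the kernel.

Section 2 states the theorem, and Section 3 shows that its range cannot be enlarged. Section 4 concludes. The proofs are in the Appendix.

## 2. Assumptions and main result

For a finite set $A$ of sites, let $\sigma(A)$ be the $\sigma$-field generated by $(Z_{\mathbf i})_{\mathbf i\in A}$. The mixing condition is that, for disjoint finite sets $A,A'$ and all $E\in\sigma(A)$, $E'\in\sigma(A')$,
$$|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le c\,\psi(|A|,|A'|)\operatorname{dist}(A,A')^{-\theta}.\tag{2}$$
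Here the distance is Euclidean, and $\psi$ is positive, symmetric and nondecreasing in each variable. Exponential mixing is a special case. The letter $c$ denotes positive constants that do not depend on $n$.

The assumptions are those of Ternynck (2014), whose exponent $\varepsilon_1$ is called $\eta$ here.

- **A1:** The kernels integrate to one, and $C_1\mathbf 1_{[0,1]}\le K_1,K_2\le C_2\mathbf 1_{[0,1]}$ with $0<C_1<C_2<\infty$.
- **A2:** $|r(y)-r(y')|\le C_3\,d(y,y')$ for all $y,y'\in\mathcal E$.
- **A3:** For some $\eta\in(0,1]$, $\mathbb E[I_{\mathbf i}I_{\mathbf j}]\le C_4\varphi^{1+\eta}$ whenever $\mathbf i\ne\mathbf j$.
- **A4:** $\psi(l,m)\le c\min(l,m)$, $\theta>4N$, and $\hat{\mathbf n}(\varphi\rho_{\mathbf n}^N/\log\hat{\mathbf n})^{\theta_1}\to\infty$, where $\theta_1=\frac{\theta-2N}{\theta-4N}$.
- **A5:** For some $\tilde\beta\ge1$, $\psi(l,m)\le c(l+m+1)^{\tilde\beta}$, $\theta>N(3+2\tilde\beta)$, and $\hat{\mathbf n}(\varphi\rho_{\mathbf n}^N/\log\hat{\mathbf n})^{\theta_1^*}\to\infty$, where $\theta_1^*=\frac{\theta-N}{\theta-N(3+2\tilde\beta)}$.
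- **A6:** $|Y_{\mathbf i}|<M$ almost surely.

The independence of noise and regressor in the model can be understood for the two fields or site by site. The theorem treats both readings.

**Theorem 1.** *Assume A1–A3, A4 or A5, and A6. Suppose that either*

*(a) the fields $(\varepsilon_{\mathbf i})$ and $(X_{\mathbf i})$ are independent, with $\eta\in(0,1]$ arbitrary; or*

*(b) merely $\mathbb E(\varepsilon_{\mathbf i}\mid X_{\mathbf i})=0$ at each site, with $\eta\ge N/(\theta-N)$.*

*Then*
$$\|r_{\mathbf n}(x)-r(x)\|_2=O\left(b_{\mathbf n}+\frac1{\sqrt{\hat{\mathbf n}\rho_{\mathbf n}^N\varphi}}\right).\tag{3}$$
*More precisely, for all large $n$,*
$$\|r_{\mathbf n}(x)-r(x)\|_2\le C_3b_{\mathbf n}+\frac{2C\,(2MC_2+2M\sqrt{C_4}+C_0)+4M}{\sqrt{\hat{\mathbf n}\rho_{\mathbf n}^N\varphi}},\tag{4}$$
*where $C=\max\{2C_N,\ 5N(C_2/C_1)^2C_N^{-1/2}\}$, $C_0=2Mc_0^{\theta/(2N)}$, and $c_0$ is the constant of Lemma 1.*

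Inequality (4) is the second display of the original theorem, with values supplied for its unspecified constants $C$ and $C_0$ and with the dependence on the kernels made visible. That display is printed as an equality, but it can only be an upper bound, as $Y\equiv0$ shows.

**Remark 2.**

- Case (a) is the whole theorem under the first reading. Under the second reading, case (b) covers every exponent for which the statement is true, by Proposition 1 below.
- Case (b) alone contains all the exponents reached by the original proof. The proof of Lemma 4 in Ternynck (2014) chooses $a>0$ with $Na\le\eta-N/(N+\eta)$. This forces $\eta>1/2$, whereas $N/(\theta-N)<1/3$.
- In case (a), A3 is not used and one may put $C_4=0$. The version with open balls then follows as well, since their probability is at most $\varphi$.
- The proof uses the window $V$ only through its cardinality. It therefore applies to regions of any shape and to non-isotropic growth, as long as (1) holds.

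## 3. A counterexample

This section is not needed for the proof of Theorem 1. It shows that the restriction in case (b) is necessary.

**Proposition 1.** *Let $\theta>4N$ and $0<\eta<N/(\theta-N)$. There is a model satisfying (1), (2), A1–A4 and A6, with i.i.d. centered noise and with $\varepsilon_{\mathbf i}$ independent of $X_{\mathbf i}$ for every $\mathbf i$, in which (3) fails. It also satisfies A5 if $\theta>N(3+2\tilde\beta)$.*

The construction is a lattice Boolean model (see Meester and Roy (1996) for such models). Let $\|\cdot\|$ be the maximum norm. Take mutually independent variables $R_{\mathbf s},U_{\mathbf s},\zeta_{\mathbf s},\tau_{\mathbf s}$, $\mathbf s\in\mathbb Z^N$, where $\zeta_{\mathbf s}$ and $\tau_{\mathbf s}$ are fair signs and
$$\mathbb P(R_{\mathbf s}\ge t)=t^{-\theta-N},\qquad\mathbb P(U_{\mathbf s}\ge t)=t^{-\theta/(1+\eta)},\qquad t\ge1.$$
Center a closed cube of radius $R_{\mathbf s}$ at each $\mathbf s$. A site $\mathbf i$ lies in its own cube and, by the Borel–Cantelli lemma, in finitely many others. Let $\mathbf s(\mathbf i)$ be the center of the largest of these cubes and $L_{\mathbf i}$ its radius. With $\mathcal E=\mathbb R$ and $r\equiv0$, set
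$$X_{\mathbf i}=\exp\{-\tau_{\mathbf i}\max(L_{\mathbf i},U_{\mathbf i})\},\qquad Y_{\mathbf i}=\varepsilon_{\mathbf i}=\tau_{\mathbf i}\zeta_{\mathbf s(\mathbf i)}.$$
Finally, take $x=0$, $\mathbf i_0=(1,\dots,1)$, $K_1=K_2=\mathbf 1_{[0,1]}$, $b_{\mathbf n}=1/\hat{\mathbf n}$ and $\rho_{\mathbf n}=1/\log\hat{\mathbf n}$. The kernel then selects large clusters of sites that carry the same error.

## 4. Conclusion

The mean square rate of the two-kernel estimator follows from one covariance sum and one application of the mixing inequality to two groups of sites. No coupling, exponential inequality or tuning of a block size is involved, and A4 and A5 are handled together. The argument gives polynomial tail bounds, which suit a pointwise $L^2$ statement. For uniform almost sure rates, exponential inequalities remain the natural tool.

## 5. Appendix

### 5.1. Some preliminary results for the proofs

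In both cases of the theorem, $r(X_{\mathbf i})=\mathbb E(Y_{\mathbf i}\mid X_{\mathbf i})$. Hence $|r(X_{\mathbf i})|\le M$ and $|\varepsilon_{\mathbf i}|\le2M$ almost surely. Since $\varphi>0$ for large $n$, A2 gives $|r(x)|\le M+C_3b_{\mathbf n}$, and so $|r(x)|\le M$. For $Q\subset V$, put $S_Q=\sum_{\mathbf i\in Q}I_{\mathbf i}$.

The first lemma is standard. It combines the covariance inequality of Ibragimov (1962) with the usual split into near and far sites (compare Johannes and Subba Rao (2007), Proposition 3.1). We prove it for completeness. The simplification lies in Lemma 3.

**Lemma 1.** *Under (2) with $\theta>N$, there is a constant $c_0\ge1$ with the following property. Let $\xi_{\mathbf i}$, $\mathbf i\in Q$, be $\sigma(Z_{\mathbf i})$-measurable, with $|\xi_{\mathbf i}|\le1$, $\operatorname{Var}\xi_{\mathbf i}\le v$ and $|\operatorname{Cov}(\xi_{\mathbf i},\xi_{\mathbf j})|\le t$ for $\mathbf i\neq\mathbf j$, where $t>0$. Then, for each $\mathbf i\in Q$,*
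$$\sum_{\mathbf j\in Q}|\operatorname{Cov}(\xi_{\mathbf i},\xi_{\mathbf j})|\le v+c_0\,t^{1-N/\theta}.$$

**Lemma 2.** *Under the hypotheses of Theorem 1, with $\Lambda=1+C_4+c_0^{\theta/N}$,*
$$\mathbb E\Big(\sum_{\mathbf i\in V}w_{\mathbf i}\varepsilon_{\mathbf i}\Big)^2\le4M^2C_2^4\,\Lambda\,k\varphi.$$

**Lemma 3.** *Under A4 or A5, the event $F=[S_V\le k\varphi/(10N)]$ satisfies $k\varphi\,\mathbb P(F)\to0$.*

### 5.2. Proofs

#### 5.2.1. Proof of Theorem 1

The estimator is always a convex combination of responses, so $|r_{\mathbf n}(x)-r(x)|\le2M$. Outside $F$, A1 gives $\sum w_{\mathbf i}\ge C_1^2S_V>C_1^2k\varphi/(10N)$. Moreover, $w_{\mathbf i}\neq0$ implies $\mathbf i\in V$ and $|r(X_{\mathbf i})-r(x)|\le C_3b_{\mathbf n}$. Thus
$$|r_{\mathbf n}(x)-r(x)|\le C_3b_{\mathbf n}+\frac{10N}{C_1^2k\varphi}\Big|\sum_{\mathbf i\in V}w_{\mathbf i}\varepsilon_{\mathbf i}\Big|+2M\mathbf 1_F.$$
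Taking $L^2$ norms and using Lemmas 2 and 3,
$$\|r_{\mathbf n}(x)-r(x)\|_2\le C_3b_{\mathbf n}+\frac{10N(C_2/C_1)^2\cdot2M\sqrt\Lambda+o(1)}{\sqrt{k\varphi}}.$$
With (1), this proves (3). It also proves (4), because A1 forces $C_2\ge1$, so that $2M\sqrt\Lambda\le2MC_2+2M\sqrt{C_4}+C_0$. ∎

#### 5.2.2. Proof of Lemma 1

Write $\xi_{\mathbf i}=-1+\int_{-1}^1\mathbf 1_{[\xi_{\mathbf i}>y]}\,dy$, and likewise for $\xi_{\mathbf j}$. Applying (2) under the double integral gives $|\operatorname{Cov}(\xi_{\mathbf i},\xi_{\mathbf j})|\le c\|\mathbf i-\mathbf j\|_\infty^{-\theta}$ for $\mathbf i\ne\mathbf j$. At most $cm^{N-1}$ sites $\mathbf j$ satisfy $\|\mathbf i-\mathbf j\|_\infty=m$. With $D=t^{-1/\theta}$, the terms $\mathbf j\ne\mathbf i$ therefore contribute at most
$$c\sum_{1\le m\le D}m^{N-1}t+c\sum_{m>D}m^{N-1-\theta}\le c\,(D^Nt+D^{N-\theta})\le c_0\,t^{1-N/\theta}.\qquad∎$$

#### 5.2.3. Proof of Lemma 2

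In case (a), $\mathbb E[w_{\mathbf i}w_{\mathbf j}\varepsilon_{\mathbf i}\varepsilon_{\mathbf j}]=\mathbb E[w_{\mathbf i}w_{\mathbf j}]\operatorname{Cov}(\varepsilon_{\mathbf i},\varepsilon_{\mathbf j})$, and $0\le\mathbb E[w_{\mathbf i}w_{\mathbf j}]\le C_2^4\varphi$. Lemma 1, applied to $\varepsilon_{\mathbf i}/(2M)$ with $v=t=1$, bounds the sum over $\mathbf i,\mathbf j\in V$ by $4M^2C_2^4(1+c_0)k\varphi$. Finally, $1+c_0\le\Lambda$.

In case (b), the variables $\xi_{\mathbf i}=w_{\mathbf i}\varepsilon_{\mathbf i}/(2MC_2^2)$ are centered and satisfy $|\xi_{\mathbf i}|\le I_{\mathbf i}$. By A3, Lemma 1 applies with $v=\varphi$ and $t=C_4\varphi^{1+\eta}$. The condition on $\eta$ says that $(1+\eta)(1-N/\theta)\ge1$, so
$$\mathbb E\Big(\sum_{\mathbf i\in V}\xi_{\mathbf i}\Big)^2\le\big(1+c_0C_4^{1-N/\theta}\big)k\varphi.$$
Finally, $c_0C_4^{1-N/\theta}\le\max(c_0^{\theta/N},C_4)$. ∎

#### 5.2.4. Proof of Lemma 3

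Under A4, $\theta_1=1+\frac{2N}{\theta-4N}$. Under A5, $\theta_1^*=1+\frac{2N(1+\tilde\beta)}{\theta-N(3+2\tilde\beta)}$. Each exceeds $1+2N/\theta$. Since $\varphi$, $\rho_{\mathbf n}$ and $1/\log\hat{\mathbf n}$ are eventually at most one, either assumption gives, with (1),
$$k\varphi^{1+2N/\theta}\to\infty\qquad\text{and}\qquad k^{1-\theta/N}\psi(k,k)\to0.\tag{5}$$
The second limit holds because $k\to\infty$, $\psi(k,k)\le ck^{\tilde\beta}$ and $\theta>N(1+\tilde\beta)$, where $\tilde\beta=1$ under A4.

*Two distant groups.* Let $q=\lfloor k/(4N)\rfloor$, so that $q\ge k/(5N)$ for large $n$. For each of the $N$ axes, mark $q$ sites of $V$ with the lowest coordinates and $q$ with the highest, breaking ties arbitrarily. At least $k/2$ sites remain unmarked. Along some axis, two of them must therefore differ by at least $(k/2)^{1/N}-1$. The two groups $Q,Q'$ marked for that axis are at least this far apart.

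*Chebyshev's inequality, squared.* Lemma 1, applied to $I_{\mathbf i}$ with $v=t=\varphi$, gives $\operatorname{Var}S_Q\le(1+c_0)q\varphi^{1-N/\theta}$. As $\mathbb ES_Q=q\varphi$,
$$\mathbb P(S_Q\le q\varphi/2)\le\frac{4(1+c_0)}{q\varphi^{1+N/\theta}},$$
and the same holds for $Q'$. On $F$, both $S_Q$ and $S_{Q'}$ are at most $q\varphi/2$. Hence, by (2),
$$k\varphi\,\mathbb P(F)\le k\varphi\left[\left(\frac{4(1+c_0)}{q\varphi^{1+N/\theta}}\right)^2+c\,\psi(k,k)\,k^{-\theta/N}\right]\le\frac{c}{k\varphi^{1+2N/\theta}}+c\,k^{1-\theta/N}\psi(k,k).$$
This tends to zero by (5), which completes the proof of the lemma and of Theorem 1. ∎

#### 5.2.5. Proof of Proposition 1

The field is strictly stationary, and A1, A2 and A6 are immediate. Given $(R,\zeta)$, the $\varepsilon_{\mathbf i}$ are independent fair signs, so the noise is i.i.d. Given $(R,U,\tau)$, each $\varepsilon_{\mathbf i}$ is a fair sign, so it is independent of $X_{\mathbf i}$. For large $n$, the window $V$ is a cube with $\ell=\lfloor n\rho_{\mathbf n}\rfloor+1$ sites per side, which gives (1).

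*Mixing.* Let $A,A'$ be at distance $3h$ in the maximum norm, with $|A|\le|A'|$. We may assume $h\ge1$, since smaller distances are covered by enlarging $c$ in (2). Let $H$ be the set of sites within distance $h$ of $A$. Consider the event that a cube centered outside $H$ meets $A$, or that a cube centered in $H$ meets $A'$. Its probability $p$ satisfies
$$p\le|A|\sum_{\|\mathbf u\|>h}\|\mathbf u\|^{-\theta-N}+|A|(3h)^Nh^{-\theta-N}\le c|A|h^{-\theta}.$$
Outside this event, the vectors $(L_{\mathbf i},\zeta_{\mathbf s(\mathbf i)},U_{\mathbf i},\tau_{\mathbf i})$ on $A$ coincide with their versions computed from the variables indexed by $H$ alone. Those on $A'$ coincide with their versions computed from the complement of $H$. The two versions are independent, so the left side of (2) is at most $3p$. Thus (2) holds with $\psi=\min$ for this field of vectors, and hence for $(Z_{\mathbf i})$.

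*Small balls.* Put $t=\log\hat{\mathbf n}$. Then $I_{\mathbf i}=1$ exactly when $\tau_{\mathbf i}=1$ and $\max(L_{\mathbf i},U_{\mathbf i})\ge t$. At least $t^N$ sites lie within distance $t$ of $\mathbf i$, so
$$1-(1-t^{-\theta-N})^{t^N}\le\mathbb P(L_{\mathbf i}\ge t)\le\sum_{\mathbf u}\max(t,\|\mathbf u\|)^{-\theta-N}.$$
It follows that $\mathbb P(L_{\mathbf i}\ge t)\asymp t^{-\theta}$ and $\varphi\asymp t^{-\theta/(1+\eta)}$. For $\mathbf i\ne\mathbf j$,
$$\mathbb E[I_{\mathbf i}I_{\mathbf j}]\le2\,\mathbb P(L_{\mathbf i}\ge t)+t^{-2\theta/(1+\eta)}\le c\varphi^{1+\eta},$$
which is A3. The limits in A4 and A5 hold because $\varphi$ and $\rho_{\mathbf n}$ are of the order of powers of $\log\hat{\mathbf n}$.

*The error.* Let $G$ count the sites $\mathbf i\in V$ with $\tau_{\mathbf i}=1$ and $L_{\mathbf i}\ge t$. Then $\mathbb EG\asymp kt^{-\theta}$. Lemma 1, applied to the field of vectors above, gives $\operatorname{Var}G\le ck=o((\mathbb EG)^2)$.

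Let $J$ count the cubes of radius at least $t$ that meet $V$. Separate the centers within distance $\ell$ of $V$ from the others. Since $\ell\ge t$ for large $n$,
$$\mathbb EJ\le3^Nk\,t^{-\theta-N}+c\sum_{m>\ell}m^{-\theta-1}\le ck\,t^{-\theta-N}.$$
By the inequalities of Chebyshev and Markov, for large $n$ the event
$$[G\ge\mathbb EG/2,\quad J\le4\,\mathbb EJ,\quad S_V\le4k\varphi]$$
has probability at least $1/4$. It is determined by $(R,U,\tau)$. On it, $r_{\mathbf n}(0)=S_V^{-1}\sum_{\mathbf s}m_{\mathbf s}\zeta_{\mathbf s}$, where $m_{\mathbf s}$ counts the $\mathbf i\in V$ with $I_{\mathbf i}=1$ and $\mathbf s(\mathbf i)=\mathbf s$. The $m_{\mathbf s}$ with $R_{\mathbf s}\ge t$ add up to $G$, and at most $J$ of them are nonzero. On this event, the Cauchy–Schwarz inequality therefore gives
$$\mathbb E[r_{\mathbf n}(0)^2\mid R,U,\tau]=\frac{\sum_{\mathbf s}m_{\mathbf s}^2}{S_V^2}\ge\frac{G^2}{JS_V^2}\ge\frac{c\,t^{N-\theta}}{k\varphi^2}.$$
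Consequently $k\varphi\,\mathbb E[r_{\mathbf n}(0)^2]\ge c\,t^{N-\theta\eta/(1+\eta)}$, which tends to infinity because $\eta<N/(\theta-N)$. Since $r(0)=0$ and $b_{\mathbf n}\le(k\varphi)^{-1/2}$, (3) fails. ∎

## References

Beliaev, D., Muirhead, S., and Rivera, A. (2020). A covariance formula for topological events of smooth Gaussian fields. *The Annals of Probability*, 48(6). arXiv:1811.08169.

Bosq, D. (1998). *Nonparametric Statistics for Stochastic Processes*. Lecture Notes in Statistics 110. Springer, second edition.

Bouka, S. (2026). Spatial functional $k$-nearest-neighbour regression under polynomial dependence. arXiv:2610.02921.

Carbon, M., Tran, L. T., and Wu, B. (1997). Kernel density estimation for random fields. *Statistics & Probability Letters*, 36(2):115–125.

Dabo-Niang, S., Ternynck, C., Thiam, B., and Yao, A.-F. (2021). Nonparametric statistical analysis of spatially distributed functional data. In *Geostatistical Functional Data Analysis*, pages 175–210. Wiley.

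Dabo-Niang, S., Ternynck, C., and Yao, A.-F. (2015). A new spatial regression estimator in the multivariate context. *Comptes Rendus Mathématique*, 353(7):635–639.

Dabo-Niang, S., Ternynck, C., and Yao, A.-F. (2016). Nonparametric prediction of spatial multivariate data. *Journal of Nonparametric Statistics*, 28(2):428–458.

Doukhan, P. and Lang, G. (2009). Evaluation for moments of a ratio with application to regression estimation. *Bernoulli*, 15(4):1259–1286.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory of Probability and Its Applications*, 7(4):349–382.

Johannes, J. and Subba Rao, S. (2007). Nonparametric estimation for dependent data with an application to panel time series. arXiv:0706.3923.

Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974.

Meester, R. and Roy, R. (1996). *Continuum Percolation*. Cambridge University Press.

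Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Ternynck, C. (2014). Spatial regression estimation for functional data with spatial dependency. *Journal de la Société Française de Statistique*, 155(2):138–160.

Tran, L. T. (1990). Kernel density estimation on random fields. *Journal of Multivariate Analysis*, 34(1):37–53.
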